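\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Ba}{\mathcal B_\alpha}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The number of sensors for Lipschitz parabolic systems]{The number of sensors needed to observe all Lipschitz semilinear parabolic systems in a box: a threshold criterion and the critical dimension four}
\author{Claude}
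\date{Autonomous unpublished manuscript}

\begin{abstract}
The state of a nonautonomous reaction--convection--diffusion system is to be estimated from finitely many fixed linear sensors, each of which reads all the components. The domain is a box in $\R^d$, $d\ge2$, and the diffusion is the Neumann Laplacian. The same sensors must serve every system, with any finite number of components, whose nonlinearity has Lipschitz constants $M$ in the state and $B$ in its gradient. We attach to the sensors a weighted Poincar\'e-like constant $\beta$. If $\beta>1$, every such system has a global exponential observer. If $\beta<1$, some linear system in the class has no observer of any kind. For large $M$ and $B\le M^{1/2}$ we then show that the least number of sensors, over all shapes and placements, has order $M^{2/3}+B^2$ if $d=2$, order $M^{4/3}+MB$ if $d=3$, and order $M^{d/2}$ if $d\ge4$. Averages over small boxes attain these orders. The lower bound holds for arbitrary square integrable sensors. It uses systems whose number of components is not bounded a priori, and is not claimed for scalar equations.
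\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\R^d$, $d\ge2$, be a box, and let $A=-\Delta+1$ with Neumann boundary conditions. The systems studied in this paper are
\begin{equation}\label{sys}
 \dot y+Ay=F(t,x,y,\nabla y),\qquad y(t,x)\in\R^m,\quad t\ge0.
\end{equation}
The function $F$ is known and satisfies
\begin{equation}\label{lip}
 |F(t,x,\eta,\xi)-F(t,x,\eta',\xi')|^2\le M^2|\eta-\eta'|^2+B^2|\xi-\xi'|^2 .
\end{equation}
The initial state is unknown. The available information is the output
\[
 \Z y(t)=\Bigl(\int_\Omega\mathfrak w_i(x)\,y(t,x)\dd x\Bigr)_{1\le i\le N}
\]
of $N$ sensors $\mathfrak w_i\in L^2(\Omega)$, whose span is denoted by $\W$. An \emph{observer} is a rule which builds from $F$ and the output an estimate $\widehat y$ such that $\widehat y(t)-y(t)\to0$ in $L^2$ for every initial state.

Rodrigues~\cite{Rod} constructs observers for semilinear parabolic equations, provided the Poincar\'e-like constant $\inf|u|_{\mathrm D(A)}^2/|u|_{H^1}^2$, taken over $u\perp\W$, is large enough. In a box, he makes it large by refining a uniform grid of sensors. We ask which condition on the sensors is necessary, and how many sensors the best design needs. We answer both questions for the class $\mathfrak F(M,B)$ of all systems \eqref{sys}--\eqref{lip} with an arbitrary finite number $m$ of components.

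\subsection{The main result}
Write
\[
 [u]=(M^2|u|^2+B^2|\nabla u|^2)^{1/2},\qquad \|f\|_\rho^2=\int_\Omega\rho|f|^2 .
\]
A \emph{weight} is a function $\rho\in L^1(\Omega)$ with $\rho\ge1$. Let $\D$ be the space of complex scalar functions $u\in\mathrm D(A)$ with $Au\in L^\infty$, and let $\D_\W=\{u\in\D:\Z u=0\}$. For $\Sigma\subset\mathbb C$ define
\begin{equation}\label{beta}
 \beta_\Sigma(\W)=\sup_{\rho}\ \inf_{\lambda\in\Sigma}\ \inf_{u\in\D_\W\setminus\{0\}}
 \frac{\|(\lambda+A)u\|_\rho}{\|[u]\|_\rho},\qquad
 \beta(\W)=\inf_{s\ge0}\beta_{s+i\R}(\W),
\end{equation}
where the supremum is over all weights. Finally, set
\[
 N_*(M,B)=M^{d/2}\bigl(M^{-1/6}+BM^{-1/2}\bigr)^{(4-d)_+}\asymp
 \begin{cases}M^{2/3}+B^2,&d=2,\\ M^{4/3}+MB,&d=3,\\ M^{d/2},&d\ge4.\end{cases}
\]

\begin{mainresult}
Under the assumptions of Section~\ref{S:ass}, the following hold.
\begin{enumerate}
\item[(i)] If $\beta(\W)>1$, every system in $\mathfrak F(M,B)$ has a causal observer which converges exponentially from every initial guess.
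\item[(ii)] If $\beta(\W)<1$, some linear system in $\mathfrak F(M,B)$ has no observer.
\end{enumerate}
Moreover, there are $c,C,M_0>0$, depending only on $\Omega$, such that for $M\ge M_0$ and $0\le B\le M^{1/2}$:
\begin{enumerate}
\item[(iii)] some family of at most $CN_*(M,B)$ indicator functions of boxes has $\beta(\W)>1$;
\item[(iv)] for every family of at most $cN_*(M,B)$ sensors, some autonomous linear system in $\mathfrak F(M,B)$ has a nonzero steady state with zero output, and hence no observer.
\end{enumerate}
\end{mainresult}

The principal contributions are (ii) and (iv). In both, the system and its number of components depend on the sensors. The case $\beta(\W)=1$ is not decided.

\subsection{Motivation}
The number $M^{d/2}$ is Weyl's count of the eigenvalues of $A$ below $M$. It is the number of measurements that energy methods ask for when $B\le M^{1/2}$. By the Main Result, no choice of sensors and no estimation algorithm improves this order for the class $\mathfrak F(M,B)$ if $d\ge4$, or if $B\asymp M^{1/2}$. In dimensions two and three, with $B=o(M^{1/2})$, it can be improved.

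The role of dimension four has a simple heuristic explanation. Conjugating $\Delta$ with a weight whose logarithmic gradient has size $\tau$ gives the symbol $(p+i\xi)^2$, with $|p|=\tau$. For $B=0$, the frequencies at which this symbol is smaller than $M$ fill a volume of order $M^2\tau^{d-4}$. A steep weight reduces this volume only if $d<4$. The difficulty in (iv) is that the weights in~\eqref{beta} have no regularity, so that no symbolic calculus applies to them.

\subsection{On related works in the literature}
Sufficient numbers of measurements are known for determining modes, nodes and volume elements~\cite{JT}, for nudging~\cite{AOT}, and for oblique projection observers~\cite{Rod,RS}. In one dimension, two nearby nodes can be determining~\cite{Kuk}. Carleman estimates are used to produce determining functionals in~\cite{IKKZ}.

For a single autonomous linear equation, the minimal number of devices is an eigenvalue multiplicity~\cite{BT}. See~\cite{HHLZ} for a recent semiglobal version for the Navier--Stokes equations at rest. For a single autonomous dissipative equation with finitely many equilibria, one nonlinear functional is determining~\cite{KKZ}. The authors of~\cite{KKZ} also point out that the sharpness of the classical upper bounds had not been studied. Our problem differs from these in that, as in~\cite{Rod}, the sensors depend only on bounds for the coefficients.

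The exponent $2/3$ goes back to Meshkov~\cite{Mes}. Its optimality in the cost of observing parabolic systems from an open set is studied in~\cite{DZZ}. Bourgain and Klein~\cite{BK} bound densities of states for $d\le3$ by comparing this exponent with the dimension of a space of harmonic polynomials. The same numerical threshold appears here, and (iv) shows that for our problem it does not come from the method.

Several of our tools are adapted from elsewhere. The duality between weighted and vector-valued inequalities is due to Rubio de Francia~\cite{RdF}, and is akin to the lossless S-procedure~\cite{MT}. The observer in (i) is a moving horizon estimator of a known type~\cite{KM}. The proof of (iv) combines complex exponential solutions~\cite{SU} with an averaged form of the method of sliding paraboloids~\cite{Sav}, in which the heights are fixed by Sinkhorn scaling~\cite{Sin}.

\subsection{Illustrating example. The uniform grid}
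In~\cite{Rod}, the box $\prod_j(0,L_j)$ is divided into $n^d$ equal cells, and a sensor is centered in each of them. The eigenfunction $\cos(n\pi x_1/L_1)$ is odd about every center, so its output is zero. It is a steady state of the scalar equation with $F=(1+n^2\pi^2/L_1^2)y$. This placement therefore needs at least $cM^{d/2}$ sensors, whatever the observer. For $B=0$, part (iii) lowers the count from $M$ to $M^{2/3}$ in the plane, and from $M^{3/2}$ to $M^{4/3}$ in space.

\subsection{Contents and notation}
Section~\ref{S:ass} contains the assumptions. Parts (i) and (ii) are proved in Section~\ref{S:crit}, part (iii) in Section~\ref{S:up}, and part (iv) in Section~\ref{S:low}. Section~\ref{S:fin} contains some comments. The auxiliary results are proved in the Appendix.

The $L^2(\Omega)$ norm is $\|\cdot\|$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. For $\zeta\in\mathbb C^d$ we write $\zeta^2=\sum\zeta_j^2$. The letters $c,C$ denote positive constants, and $\asymp$ denotes a two-sided bound. In Section~\ref{S:low} and in Sections~\ref{A:fill}--\ref{A:hs}, constants depend only on $\Omega$ unless a subscript says otherwise.

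\section{Assumptions}\label{S:ass}
\begin{assumption}\label{A1}
$\Omega=\prod_{j=1}^d(0,L_j)$ with $d\ge2$, and $A=-\Delta+1$ acts on each component, with Neumann boundary conditions.
\end{assumption}
\begin{assumption}\label{A2}
$M>0$ and $B\ge0$. A system belongs to $\mathfrak F(M,B)$ if $m$ is finite, $F$ is measurable and satisfies~\eqref{lip}, and $F(\cdot,\cdot,0,0)\in L^2_{\rm loc}([0,\infty);L^2(\Omega)^m)$.
\end{assumption}
\begin{assumption}\label{A3}
The sensors are finitely many real, time-independent functions in $L^2(\Omega)$.
\end{assumption}

Such a system has a unique weak solution $S(t,s)\xi$ with value $\xi\in L^2(\Omega)^m$ at time $s$. We call \emph{error} any weak solution of $\dot z+Az=g$ with $|g|\le[z]$ almost everywhere. The difference of two solutions of~\eqref{sys} is an error. We use the following standard facts, which even reflection reduces to facts on a torus.
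\begin{enumerate}
\item[(F1)] For $\re\lambda\ge0$ and $p>d$, the operator $G_\lambda=(\lambda+A)^{-1}$ is bounded from $L^p$ to $C^1(\overline\Omega)$.
\item[(F2)] Errors satisfy $\|z(t)\|\le e^{(M+B^2)(t-s)}\|z(s)\|$ for $t\ge s$, and $|z(t+1)|_{W^{1,\infty}}\le C\|z(t)\|$.
\item[(F3)] Fix $m$. If $z_n$ are errors on $[-n,0]$ with $\sup_t\|z_n(t)\|\le1$, a subsequence converges in $L^2(\Omega)^m$, locally uniformly in time, to an error on $(-\infty,0]$.
\end{enumerate}
Here (F2) follows from the energy inequality and from iterating Duhamel's formula in $W^{1,p}$. For (F3), maximal regularity and the Aubin--Lions lemma also give strong convergence in $L^2_{\rm loc}(H^1)$, which preserves the inequality $|g|\le[z]$.

\section{The threshold for the existence of observers}\label{S:crit}
\begin{theorem}\label{T:crit}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] If $\beta(\W)>1$, then for every $m$ there are $T,K,C,\mu>0$ such that, for all $m$-component systems in $\mathfrak F(M,B)$ and all $y(0),\widehat y_0\in L^2(\Omega)^m$, the estimate~\eqref{obs} below satisfies
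\[
 |\widehat y(t)-y(t)|_{W^{1,\infty}}\le Ce^{-\mu t}\|\widehat y_0-y(0)\|,\qquad t\ge1 .
\]
\item[(ii)] If $\beta(\W)<1$, some linear system in $\mathfrak F(M,B)$ has a solution with $\Z y\equiv0$ and $\|y(t)\|=e^{st}$, where $s\ge0$. If $\beta_{\{0\}}(\W)<1$, there is such a system which is autonomous, with $y$ a steady state.
\end{enumerate}
\end{theorem}
In case (ii) the solutions $y$ and $0$ have the same output, so no observer exists.

\subsection{Auxiliary results}
\begin{proposition}\label{P:det}
If $\beta(\W)>1$, then for every $m$ there are $T\ge1$ and $K>0$ such that all errors on $[0,T]$ satisfy
\[
 \|z(T)\|\le\tfrac18\|z(0)\|+K|\Z z|_{L^2(0,T)} .
\]
\end{proposition}
\begin{proposition}\label{P:alt}
Let $\emptyset\ne\Sigma\subset\{\re\lambda\ge0\}$ and $\beta_\Sigma(\W)<1$. Then there are finitely many $\lambda_j\in\Sigma$ and $u_j\in\D_\W$, with $Au_j$ continuous, such that
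\[
 \sum_j|(\lambda_j+A)u_j|^2<\sum_j[u_j]^2\quad\text{at every point of }\overline\Omega .
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{T:crit}}
(i) Take $T,K$ from Proposition~\ref{P:det}, put $t_k=kT$, and let $\widehat y(t)=S(t,0)\widehat y_0$ on $[0,T)$. At time $t_{k+1}$ the functional
\[
 J_k(\xi)=\tfrac18\|\xi-\widehat y(t_k)\|+K|\Z S(\cdot,t_k)\xi-\Z y|_{L^2(t_k,t_{k+1})}
\]
is known. Choose $\xi_k$ with $J_k(\xi_k)\le2\inf J_k$. This is possible also when the infimum is zero, since by continuity it is then attained at $\widehat y(t_k)$. Set
\begin{equation}\label{obs}
 \widehat y(t)=S(t,t_k)\xi_k,\qquad t_{k+1}\le t<t_{k+2}.
\end{equation}
Let $e_k=\|\widehat y(t_k)-y(t_k)\|$. Since $J_k(y(t_k))=e_k/8$, we have $J_k(\xi_k)\le e_k/4$. Proposition~\ref{P:det} gives
\[
 e_{k+1}\le\tfrac18e_k+J_k(\xi_k)\le\tfrac38e_k .
\]
Also $\|\xi_k-y(t_k)\|\le3e_k$, and (F2) concludes the proof.

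(ii) Apply Proposition~\ref{P:alt} with $\Sigma=s+i\R$ for a suitable $s\ge0$, or with $\Sigma=\{0\}$. Put $y=(e^{\lambda_jt}u_j)_j$, and split each entry into its real and imaginary parts. Then $\Z y=0$ and $\|y(t)\|=e^{st}\|y(0)\|\ne0$, and $g=\dot y+Ay$ satisfies $|g|<[y]$ everywhere. The linear function
\begin{equation}\label{linF}
 F(t,x,\eta,\xi)=\frac{M^2\,y\cdot\eta+B^2\,\nabla y:\xi}{[y]^2}\;g
\end{equation}
satisfies~\eqref{lip} by the Cauchy--Schwarz inequality, and $F(t,x,y,\nabla y)=g$. It remains to normalize $y$. If $\Sigma=\{0\}$, neither $y$ nor $F$ depends on $t$.\qed

\section{Sensors along parallel hyperplanes}\label{S:up}
\begin{theorem}\label{T:up}
Let Assumption~\ref{A1} hold, and let $M\ge1$, $0\le B\le M^{1/2}$ and $0<\mathfrak r\le1$. There are at most $C_{\Omega,\mathfrak r}N_*(M,B)$ disjoint boxes, covering at most the fraction $\mathfrak r^d$ of $\Omega$, whose indicator functions satisfy $\beta(\W)\ge2$.
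\end{theorem}

\subsection{The sensors and the weight}
Let $J\ge1$ be an integer, $\ell=L_1/J$, and $\tau\ge8/\ell$. Put $\mathsf d(x_1)=\dist(x_1,\ell\mathbb Z)$, and consider the layers
\[
 \mathcal L=\{x\in\Omega:\mathsf d<3/\tau\},\qquad \mathcal L'=\{x\in\Omega:\mathsf d<2/\tau\}.
\]
For a small $\varepsilon=\varepsilon(\Omega,\mathfrak r)$, divide $\mathcal L$ into boxes with sides between $\varepsilon/(2\tau)$ and $\varepsilon/\tau$. Shrink each of them about its center by the factor $\mathfrak r$. The indicator functions of the resulting boxes are the sensors. There are at most $C\varepsilon^{-d}J\tau^{d-1}$ of them.

Let $\kappa=\tau/\ell+\tau^2e^{-\tau\mathsf d}$. Define $\varphi(x_1)$ on $[0,\ell]$ by $\varphi(0)=0$, $\varphi'(0)=\tau$, $\varphi''=\kappa$, and extend it to an even $2\ell$-periodic function. In each slab $j\ell<x_1<(j+1)\ell$ we have $\varphi''=\kappa$, $\tau\le|\varphi'|\le4\tau$ and $|\kappa'|\le\tau\kappa$. The weight is $\rho=e^{2\varphi}$.

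\subsection{Proof of Theorem~\ref{T:up}}
Let $\re\lambda\ge0$, $g=(\lambda+A)u$, and $I(u)=\int_\Omega\kappa\rho\,(|\nabla u|^2+\tau^2|u|^2)$.

\emph{Step 1: a Carleman estimate in a slab.} Suppose that $u\in\D$ vanishes outside one slab and near its two faces. Expand $u$ in the Neumann eigenfunctions of the cross section. The coefficient belonging to the eigenvalue $\nu\ge0$, again denoted by $u$, solves $-u''+k^2u=g$. Here $k^2=\lambda+1+\nu$, so $|k|^2\ge\nu$. For compactly supported $f$ and $v=e^\varphi f$, integration by parts gives
\[
 \int\rho\,|f'\pm kf|^2=\int|v'\pm i(\operatorname{Im}k)v|^2+\int(\varphi'\mp\re k)^2|v|^2+\int\varphi''|v|^2\ge\int\kappa\rho|f|^2 .
\]
Take $f=u'\mp ku$, add the two inequalities, and sum over the coefficients. This gives $\int\kappa\rho|\nabla u|^2\le\|g\|_\rho^2$. Next, $(\kappa\rho)'$ has one sign in the slab, and $|(\kappa\rho)'|\ge\tau\kappa\rho$. Hence $\tau\int\kappa\rho|u|^2\le2\int\kappa\rho|u||\partial_1u|$. We conclude that $I(u)\le5\|g\|_\rho^2$.

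\emph{Step 2: the layers.} Let $u\in\D_\W$, and let $O$ be a component of $\mathcal L$. The Poincar\'e inequality in each small box gives $\tau^2\int_O|u|^2\le C_{\mathfrak r}\varepsilon^2\int_O|\nabla u|^2$. Testing the equation with $\bar u$ times the square of a cutoff function of $x_1$ gives
\[
 \int_{O\cap\mathcal L'}|\nabla u|^2\le C\int_O\bigl(|g||u|+\tau^2|u|^2\bigr).
\]
On $O$, the function $\rho$ varies by a bounded factor and $\kappa\asymp\tau^2$. Therefore
\[
 I':=\int_{\mathcal L'}\rho\,(\tau^2|\nabla u|^2+\tau^4|u|^2)\le C_{\mathfrak r}\,\varepsilon\bigl(\|g\|_\rho^2+I(u)\bigr).
\]
Now apply Step 1, in each slab, to $\chi(x_1)u$, where $\chi=0$ for $\mathsf d\le1/\tau$, $\chi=1$ for $\mathsf d\ge2/\tau$, and $|\chi^{(j)}|\le C\tau^j$. We get $I(u)\le C(\|g\|_\rho^2+I')$. Fixing $\varepsilon$ small, we obtain
\begin{equation}\label{carl}
 \frac\tau\ell\bigl(\|\nabla u\|_\rho^2+\tau^2\|u\|_\rho^2\bigr)\le I(u)\le C\|(\lambda+A)u\|_\rho^2,
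\end{equation}
with $C$ independent of $\tau$, $\ell$ and $\lambda$.

\emph{Step 3: the parameters.} Put $\tau_*=(M^{-2/3}+B/M)^{-1}$ if $d\le3$, and $\tau_*=M^{1/2}$ if $d\ge4$. Then
\[
 \tfrac12M^{1/2}\le\tau_*\le M^{2/3},\qquad M/\tau_*\ge B,\qquad M^2\tau_*^{d-4}=N_*(M,B).
\]
Take $J=\lceil M^2\tau_*^{-3}\rceil$, so that $J\le2M^2\tau_*^{-3}\le32\tau_*$, and take $\tau=K\tau_*$. Then
\[
 \tau\ell\ge KL_1/32,\qquad \tau/\ell\ge KB^2/L_1,\qquad \tau^3/\ell\ge K^3M^2/L_1 .
\]
For a large constant $K$ we have $\tau\ell\ge8$, and~\eqref{carl} gives $\beta(\W)\ge2$. Finally $J\tau^{d-1}\le2K^{d-1}N_*(M,B)$.\qed

\section{A lower bound for arbitrary sensors}\label{S:low}
\begin{theorem}\label{T:low}
Let Assumptions \ref{A1} and \ref{A3} hold. There are $c,M_0>0$, depending only on $\Omega$, such that $\beta_{\{0\}}(\W)<1$ whenever $M\ge M_0$, $0\le B\le M^{1/2}$ and $\dim\W\le cN_*(M,B)$.
\end{theorem}
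Together with Theorem~\ref{T:crit}(ii), this proves part (iv) of the Main Result.

We work in the dilated box $\Omega_L=L\Omega$, with $L$ large. The space $\D$ and the weighted norms now refer to $\Omega_L$. Let $0\le b\le1$ and $U=(u,b\nabla u)$. We shall bound $N$ from below under the hypothesis that, for some weight $\rho$ and a large constant $\Lambda\ge2$,
\begin{equation}\label{hyp}
 \Lambda\|U\|_\rho\le\|\Delta u\|_\rho\quad\text{on a subspace of $\D$ of codimension at most }N .
\end{equation}
The plan is to add to $\rho$ translates of one explicit weight, so that each of them takes a small share $\delta$ of the sum. The inequality survives at the price of $C_\Lambda\T$ further linear conditions, where $\T$ is defined in~\eqref{T}. The smallness of $\delta$ will then force the total number of conditions to be a much larger multiple of $\T$.

\subsection{The reference weight}
On $\R^d$ define
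\[
 \phi=\langle x\rangle^{4/3}+b^2|x|^2,\quad w=e^{-\phi},\quad r=(\langle x\rangle^{-2/3}+b^2)^{-1/2},\quad\tau=1+|\nabla\phi|,\quad n=\tau^{d-2}r^{-2}.
\]
We have $\nabla\phi=(\frac43\langle x\rangle^{-2/3}+2b^2)x$, so $\tau\asymp\langle x\rangle r^{-2}$. Differentiating once more, and separating the cases $b\langle x\rangle^{1/3}\le1$ and $b\langle x\rangle^{1/3}>1$, we find
\begin{equation}\label{scales}
 \tfrac49r^{-2}\le D^2\phi\le2r^{-2},\qquad 2^{-1/2}\le r\le\langle x\rangle^{1/3},\qquad \frac\tau r\asymp1+b\tau,\qquad n\ge cr^{d-4}.
\end{equation}
In particular,
\begin{equation}\label{cases}
 \tau/r\le C\ \text{ if }b\tau\le2,\qquad\quad 1/r\le Cb\ \text{ and }\ |\nabla\phi|\ge\tau/2\ \text{ if }b\tau>2 .
\end{equation}
The functions $r,\tau,n$ change by bounded factors over distances $O(r)$. A subscript $q$ denotes translation, as in $w_q(x)=w(x-q)$.

Let $\G$ be the group generated by the reflections in the faces of $\Omega_L$. Functions on $\Omega_L$ are identified with $\G$-invariant functions on $\R^d$. For $u\in\D$, this extension commutes with $\Delta$. Integrals in $x$ without a stated domain are over $\R^d$. For a function $f$ on $\R^d$ put $f^\sharp=\sum_{\gamma\in\G}f\circ\gamma$, so that $\int_{\Omega_L}f^\sharp h=\int fh$ for invariant $h$.

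Let $\Q_0$ be the set of points of $\mathbb Z^d\cap\Omega_L$ at distance at least $1/2$ from the boundary, and let $\Q=\G\Q_0$. The set $\Q$ is $1$-separated, and $cL^d\le\#\Q_0\le|\Omega_L|$. Put $R=4\operatorname{diam}\Omega_L$. For large $L$, for $h\in\{1,n,r^{-2},\tau^2r^{-2}\}$, and for every invariant $f\ge0$,
\begin{equation}\label{far}
 \int h_qw_q^2f\le2\int_{|x-q|\le R/2}h_qw_q^2f .
\end{equation}
Indeed, every orbit has a point $x_0$ within $R/4$ of $q$, and $O((t/L)^d)$ points within $t\ge R/2$ of $q$. If $|x-q|\ge R/2$, then $w_q(x)\le e^{-c|x-q|^{4/3}}w_q(x_0)$. Finally, $h$ and $1/h$ grow at most polynomially.

A \emph{cell} is a pair $\alpha=(q,a)\in\Q\times\R^d$ with $|a-q|\le R$. Let $r_\alpha,\tau_\alpha,n_\alpha,p_\alpha$ be the values of $r,\tau,n,\nabla\phi$ at $a-q$. Let $\Ba$ be the ball with center $a$ and radius $2r_\alpha$. Put $\chi_\alpha=\chi((x-a)/r_\alpha)$, where $\chi$ is a fixed smooth radial function with $0\le\chi\le1$, equal to $1$ for $|x|\le1$ and supported in $|x|<2$. For fixed $q$ we integrate over cells with the measure $\mathrm d\alpha=r_\alpha^{-d}\dd a$. Then
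\begin{equation}\label{cover}
 \int 1_{\Ba}(x)\dd\alpha\le C\ \text{ for all }x,\qquad
 \int1_{\{|x-a|<r_\alpha\}}\dd\alpha\ge c\ \text{ if }|x-q|\le R/2 .
\end{equation}
We have $r_\alpha\le CL^{1/3}$. For large $L$, a ball of radius $O(L^{1/3})$ meets at most $2^d$ images of $\Omega_L$. By~\eqref{scales}, the function $\psi_\alpha=\chi_\alpha w_qe^{p_\alpha\cdot x}$ satisfies
\begin{equation}\label{psi}
 |\nabla^k\psi_\alpha|\le Cr_\alpha^{-k}\,w_q\,e^{p_\alpha\cdot x}\,1_{\Ba},\qquad k=0,1,2 .
\end{equation}
Finally, let $S_\alpha=\{\eta\in\R^d:\eta\perp p_\alpha,\ |\eta|=|p_\alpha|\}$, with its uniform probability measure $\mathrm d\eta$. This $(d-2)$-sphere is the zero set of $\eta\mapsto(p_\alpha+i\eta)^2$.

\subsection{Auxiliary results}
\begin{proposition}\label{P:fill}
For every weight $\rho$ and every $\delta\in(0,1)$ there are numbers $c_q>0$, $q\in\Q$, with $c_{\gamma q}=c_q$, such that
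\[
 \sigma=\rho+\sum_{q\in\Q}c_qw_q^2\quad\text{and}\quad\theta_q=\frac{c_qw_q^2}\sigma
 \qquad\text{satisfy}\qquad \sum_{q\in\Q}\theta_q\le1,\quad\int\theta_q=\delta .
\]
\end{proposition}
By \eqref{scales}, and by \eqref{far} with $f=1/\sigma$,
\begin{equation}\label{T}
 \T:=\sum_{q\in\Q_0}\int n_q\theta_q=\int_{\Omega_L}\sum_{q\in\Q}n_q\theta_q\ \ge\ c\,\delta\,L^d\,(L^{-1/3}+b)^{(4-d)_+} .
\end{equation}

\begin{proposition}\label{P:stab}
If~\eqref{hyp} holds, then $\frac\Lambda2\|U\|_\sigma\le\|\Delta u\|_\sigma$ on a subspace $E\subset\D$ of codimension at most $N+C_\Lambda\T$.
\end{proposition}

For $\eta\in S_\alpha$ put $f_{\alpha,\eta}=\chi_\alpha\sqrt{\theta_q}\,e^{i\eta\cdot x}$. Define a nonnegative trace class operator on $L^2(\Omega_L)$ by
\[
 \Gamma=\sum_{q\in\Q_0}\int n_\alpha\int_{S_\alpha}(\,\cdot\,,f_{\alpha,\eta}^\sharp)\,f_{\alpha,\eta}^\sharp\dd\eta\dd\alpha .
\]
\begin{proposition}\label{P:tr}
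If $L\ge L_0(\delta)$, then $\tr\Gamma\ge c_0\T$, where $c_0>0$ depends only on $\Omega$.
\end{proposition}
\begin{proposition}\label{P:hs}
We have $\tr\Gamma^2\le C\delta^{1/(7d^2)}\,\T$.
\end{proposition}

\subsection{Proof of Theorem~\ref{T:low}}
\emph{Step 1: the functions $f^\sharp_{\alpha,\eta}$ are almost orthogonal to $\sqrt\sigma\Delta E$.} Assume~\eqref{hyp}. We have $\sqrt\sigma\,\overline{f_{\alpha,\eta}}=\sqrt{c_q}\,\psi_\alpha e^{\zeta\cdot x}$ with $\zeta=-p_\alpha-i\eta$. Since $\zeta^2=0$,
\[
 \Delta(\psi_\alpha e^{\zeta\cdot x})=e^{\zeta\cdot x}(2\zeta\cdot\nabla\psi_\alpha+\Delta\psi_\alpha)
 =\operatorname{div}(2e^{\zeta\cdot x}\nabla\psi_\alpha)-e^{\zeta\cdot x}\Delta\psi_\alpha .
\]
Integrate against $u\in\D$, using the first form if $b\tau_\alpha\le2$ and the second otherwise. By \eqref{cases} and \eqref{psi},
\begin{equation}\label{pair}
 \bigl|(\sqrt\sigma\Delta u,f^\sharp_{\alpha,\eta})\bigr|^2\le Cc_q\Bigl(\int_{\Ba}w_q|U|\Bigr)^2\le C\|U\|_\sigma^2\int_{\Ba}\theta_q .
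\end{equation}
Let $\Pi$ be the orthogonal projection in $L^2(\Omega_L)$ onto $(\sqrt\sigma\Delta E)^\perp$. The space $\Delta\D$ has codimension one in $L^\infty$, and $\sqrt\sigma L^\infty$ is dense in $L^2$. Hence $\operatorname{rank}\Pi\le N+1+C_\Lambda\T$. By \eqref{pair} and Proposition~\ref{P:stab}, the squared norm of $(1-\Pi)f^\sharp_{\alpha,\eta}$ is at most $C\Lambda^{-2}\int_{\Ba}\theta_q$. With~\eqref{cover}, this gives
\[
 \tr\bigl((1-\Pi)\Gamma\bigr)\le C\Lambda^{-2}\T .
\]

\emph{Step 2: counting.} Fix $\Lambda=\Lambda(\Omega)$ so that $C\Lambda^{-2}\le c_0/2$. Then $\tr(\Pi\Gamma)\ge c_0\T/2$ by Proposition~\ref{P:tr}. The Cauchy--Schwarz inequality and Proposition~\ref{P:hs} give
\[
 (c_0\T/2)^2\le\operatorname{rank}\Pi\cdot\tr\Gamma^2\le(N+1+C_\Lambda\T)\,C\delta^{1/(7d^2)}\,\T .
\]
None of the constants here depends on $\delta$. We can therefore fix $\delta=\delta(\Omega)$ so small that $N+1\ge\T$. By~\eqref{T}, hypothesis~\eqref{hyp} implies, for all large $L$,
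\begin{equation}\label{count}
 N+1\ge cL^d(L^{-1/3}+b)^{(4-d)_+}.
\end{equation}

\emph{Step 3: scaling.} Suppose that $\beta_{\{0\}}(\W)\ge1$ and $M\ge4$. For some weight on $\Omega$, and all $u\in\D_\W$, we have $\frac12\|[u]\|_\rho\le\|Au\|_\rho$. Hence $\frac14\|[u]\|_\rho\le\|\Delta u\|_\rho$. Dilating by $L=(M/(4\Lambda))^{1/2}$ turns this into~\eqref{hyp}, with $b=BL/M\le1$ and $N=\dim\W$. For large $M$, \eqref{count} gives $N+1\ge cN_*(M,B)$. Since $N_*(M,B)\ge M^{2/3}$, the theorem follows.\qed

\section{Final remarks}\label{S:fin}
\subsection{On the number of components}
Parts (i) and (iii) apply in particular to scalar equations. We do not know whether (iv) holds for scalar equations, or for any fixed $m$. What (iv) shows for scalar equations is that a better order cannot come from an argument which is insensitive to $m$. This excludes arguments based only on Poincar\'e-like or Carleman inequalities.

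A fixed $m$ does suffice if the coefficients are measured in $L^p$, with $1\le p<\infty$. Let $y$ be the steady state in (iv), and let $\tilde y=Xy$, where $X$ is a standard Gaussian matrix with $k=\lfloor2p\rfloor+1$ rows. At each point, $[\tilde y]^2/[y]^2$ is a convex combination of $\chi^2_k$ variables. The Jensen and Cauchy--Schwarz inequalities give $\mathbb E\int_\Omega(|A\tilde y|/[\tilde y])^p\le C_p$. For a suitable $X$, formula~\eqref{linF} then yields a $k$-component linear system with the steady state $\tilde y\neq0$ and $\Z\tilde y=0$. Its reaction and convection coefficients have $L^p$ norms at most $C_pM$ and $C_pB$.

\subsection{On the rate of convergence}
For $\mu>0$, the function $e^{\mu t}y$ solves a system in $\mathfrak F(2(M+\mu),\sqrt2B)$. Estimating it gives convergence to $y$ at rate $\mu$. For $M\ge1$ and $B\le M^{1/2}$ this takes at most $CN_*(M+\mu,B)$ sensors. Thus rates up to $M$ do not change the order of the number of sensors.

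\subsection{On superlinear terms}
Nonlinearities of power type, as in~\cite{Rod}, do not satisfy~\eqref{lip}. If a $W^{1,\infty}$ bound for the true state is known, they can be truncated beyond that bound, and Theorems~\ref{T:crit}(i) and~\ref{T:up} apply. The resulting observer requires a minimization on each time window, so it is less explicit than the one in~\cite{Rod}. Whether a linear output injection can reach the order $N_*(M,B)$ for $d\le3$ is left open.

\appendix
\section{Proofs of the auxiliary results}

\subsection{Proof of Proposition~\ref{P:det}}
\emph{Step 1.} We claim that an error $z$ on $(-\infty,0]$, bounded in $L^2$ and with $\Z z=0$, has $z(0)=0$. Suppose not, and let
\[
 s=\sup\{s':e^{-s't}z\in L^2((-\infty,0)\times\Omega)\}.
\]
Boundedness gives $s\ge0$, and (F2) gives $s\le M+B^2$. Choose a weight $\rho$ and $\kappa>0$ such that $(1+\kappa)\|[u]\|_\rho\le\|(\lambda+A)u\|_\rho$ for all $u\in\D_\W$ and all $\lambda\in s+i\R$. Put $\varepsilon=\kappa M/2$ and
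\[
 v_n(t)=\min\{1,|t|\}\,e^{\varepsilon(n-|t+n|)}e^{-st}z(t)\ \text{ for }t\le0,\qquad v_n(t)=0\ \text{ for }t>0 .
\]
By (F2) and the definition of $s$, the $L^\infty(\Omega)$ norms of $[v_n]$ and of $(\partial_t+s+A)v_n$ belong to $L^1\cap L^2(\R)$. So the components of the Fourier transform of $v_n$ in time take values in $\D_\W$. Let $\|\cdot\|_*$ be the norm of $L^2(\R;L^2(\rho\dd x))$. Plancherel's theorem gives
\[
 (1+\kappa)\|[v_n]\|_*\le\|(\partial_t+s+A)v_n\|_*\le(1+\kappa/2)\|[v_n]\|_*+C .
\]
The constant $C$ comes from the derivative of $\min\{1,|t|\}$ and does not depend on $n$. Let $n\to\infty$. Since $\rho\ge1$, we get $e^{-(s+\varepsilon)t}z\in L^2$, which is a contradiction.

\emph{Step 2.} There is an integer $n\ge1$ such that all errors on $[-n,0]$ satisfy
\[
 \|z(0)\|\le\tfrac12\sup_{[-n,0]}\|z\|+n|\Z z|_{L^2(-n,0)} .
\]
Otherwise there are errors $z_n$ with supremum $1$, with $\|z_n(0)\|>1/2$, and with $|\Z z_n|_{L^2}\le1/n$. Their limit from (F3) contradicts Step 1.

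\emph{Step 3.} Let $z$ be an error on $[0,T]$, with $T=kn$. Put $s_j=\sup_{[jn,T]}\|z\|$ and $o=n|\Z z|_{L^2(0,T)}$. Step 2 gives $s_{j+1}\le s_j/2+o$. With $C_1=e^{(M+B^2)n}$ we also have $s_0\le\max\{C_1\|z(0)\|,s_1\}$, and hence $s_0\le C_1\|z(0)\|+2o$. Therefore $\|z(T)\|=s_k\le2^{-k}C_1\|z(0)\|+4o$. It remains to take $k$ large.\qed

\subsection{Proof of Proposition~\ref{P:alt}}
Suppose that there is no such family. Throughout, $\lambda\in\Sigma$, $u\in\D_\W$, $g=(\lambda+A)u$, and $N=\dim\W$.

\emph{Step 1: a measure.} The convex cone generated by the functions $|g|^2-[u]^2$, with $g$ continuous, misses the open cone of negative functions in $C(\overline\Omega)$. By the Hahn--Banach theorem, there is a finite nonzero measure $\nu\ge0$ on $\overline\Omega$ such that $\int[u]^2\dd\nu\le\int|g|^2\dd\nu$ whenever $g$ is continuous. Write $\nu=\rho\dd x+\nu_{\rm s}$, with $\nu_{\rm s}$ singular.

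For a general $u\in\D_\W$, take a bounded Borel representative of $g$ which vanishes $\nu_{\rm s}$-almost everywhere. Take uniformly bounded continuous functions $g_n$ which converge to $g$ almost everywhere for $\mathrm dx+\nu$. By (F1), $G_\lambda g_n\to u$ in $C^1$, so $\Z G_\lambda g_n\to0$. Since $\Z G_\lambda$ has finite rank, we can make $\Z G_\lambda g_n=0$ by continuous corrections which tend uniformly to zero. In the limit,
\begin{equation}\label{ac}
 \int\rho[u]^2\le\int[u]^2\dd\nu\le\int\rho|g|^2\qquad\text{for all }u\in\D_\W,\ \lambda\in\Sigma .
\end{equation}

\emph{Step 2: $\rho>0$ almost everywhere.} If $\rho=0$, all $u\in\D_\W$ vanish at a point of the support of $\nu$. Evaluation at that point is then a combination of the sensors. This is impossible, because it is not $L^2$-continuous on $\D$. So $P=\{\rho>0\}$ has positive measure.

Suppose that $P'=\{\rho=0\}$ also has positive measure. By~\eqref{ac}, the map $g\mapsto(G_\lambda g)|_P$ on $L^\infty(P')$ vanishes whenever $\Z G_\lambda g=0$. So the Green function $G_\lambda(x,y)$ coincides almost everywhere on $P\times P'$ with a kernel of rank at most $N$. Thus $\det(G_\lambda(x_i,y_j))_{i,j\le N+1}$ vanishes on a set of positive measure. This determinant is real analytic on the open set where $x_i\ne y_j$ for all $i,j$, which is connected since $d\ge2$. Hence it vanishes identically. But it is unbounded when the $x_i$ are distinct and $y_i\to x_i$, which is a contradiction.

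\emph{Step 3: conclusion.} Fix $\vartheta\in(\beta_\Sigma(\W),1)$. The function $1+n\rho$ is a weight. So there are $\lambda_n$ and $u_n$, with $\|[u_n]\|=1$, such that
\[
 \|g_n\|^2+n\int\rho|g_n|^2<\vartheta^2\Bigl(1+n\int\rho[u_n]^2\Bigr).
\]
By~\eqref{ac}, $\|g_n\|\le1$ and $\int\rho[u_n]^2\to0$. Since $\re\lambda_n\ge0$, we have $\|Au_n\|\le\|g_n\|\le1$. So a subsequence converges in $H^1$ to some $u$ with $\|[u]\|=1$. Fatou's lemma gives $\int\rho[u]^2=0$, which contradicts Step 2.\qed

\subsection{Proof of Proposition~\ref{P:fill}}\label{A:fill}
For $t\in\R^{\Q_0}$ let
\[
 \Psi(t)=\int_{\Omega_L}\log\Bigl(\rho+\sum_{q\in\Q_0}e^{t_q}(w_q^2)^\sharp\Bigr)-\delta\sum_{q\in\Q_0}t_q .
\]
With $t^*=\max_qt_q$ we have
\[
 \Psi(t)\ge|\Omega_L|\max\{0,t^*-C_L\}-\delta\,\#\Q_0\,t^*+\delta\sum_q(t^*-t_q).
\]
This tends to infinity with $|t|$, because $\delta\,\#\Q_0<|\Omega_L|$. So $\Psi$ has a minimizer. With $c_q=e^{t_q}$, the equation $\partial\Psi/\partial t_q=0$ reads $\int\theta_q=\delta$.\qed

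\subsection{Proof of Proposition~\ref{P:stab}}
Let $u\in\D$ and $\mathcal E_q=r_q^{-2}(\tau_q^2|u|^2+|\nabla u|^2)$. By~\eqref{scales}, $\mathcal E_q\ge c|U|^2$.

\emph{Step 1: one cell.} Fix $\alpha$ and drop the subscript from $p,r,\tau,n,\psi$. Put $h=\chi_\alpha w_qu=e^{-p\cdot x}\psi u$. Then $(\nabla+p)^2h=e^{-p\cdot x}\Delta(\psi u)$. So~\eqref{psi}, together with $1/r\le C\tau$, gives
\[
 |(\nabla+p)^2h|^2\le Cw_q^2\,(|\Delta u|^2+\mathcal E_q)\,1_{\Ba}.
\]
In the same way, $w_q^2\mathcal E_q\le Cr^{-2}(\tau^2|h|^2+|(\nabla+p)h|^2)$ on the ball $|x-a|<r$.

Expand $h$ in a Fourier series on the cube with center $a$ and side $2\pi r$. The frequencies are $\xi\in r^{-1}\mathbb Z^d$, and we write $\hat h(\xi)=\int he^{-i\xi\cdot x}$. Split $\xi=(\xi_1,\xi')$ along and across $p$. Then
\[
 |(p+i\xi)^2|=\bigl||p|-|\xi'|+i\xi_1\bigr|\,\bigl||p|+|\xi'|+i\xi_1\bigr|\ge\dist(\xi,S_\alpha)\,|p+i\xi| .
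\]
For $K\ge1$ let $\Xi_\alpha$ be the set of frequencies with $\dist(\xi,S_\alpha)<K/r$. We have
\[
 \#\Xi_\alpha\le C_K(\tau r)^{d-2}=C_Knr^d,
\]
and $|\xi|\le C_K\tau$ on $\Xi_\alpha$. Outside $\Xi_\alpha$ we have $|p|+|\xi|\ge1/r\ge c/\tau$, and hence $|p+i\xi|\ge c(|p|+1/\tau)\ge c\tau$. Parseval's identity now gives
\[
 \int_{|x-a|<r}w_q^2\mathcal E_q\le\frac C{K^2}\int_{\Ba}w_q^2(|\Delta u|^2+\mathcal E_q)+C_K\sum_{\xi\in\Xi_\alpha}|l_{\alpha,\xi}(u)|^2,
 \qquad l_{\alpha,\xi}(u)=\frac\tau r\,r^{-d/2}\,\hat h(\xi).
\]

\emph{Step 2: summation.} Integrate in $\alpha$, and use \eqref{cover} and \eqref{far}. For large $K$ the term with $\mathcal E_q$ on the right is absorbed. Choosing $K=K(\Lambda)$, we obtain
\[
 \Lambda^2\int w_q^2|U|^2\le\int w_q^2|\Delta u|^2+C_\Lambda\int\sum_{\xi\in\Xi_\alpha}|l_{\alpha,\xi}(u)|^2\dd\alpha .
\]
Multiply by $c_q$, sum over $q\in\Q_0$, and add the square of~\eqref{hyp}. On the subspace in~\eqref{hyp} we get
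\[
 \Lambda^2\|U\|_\sigma^2\le\|\Delta u\|_\sigma^2+\mathfrak q(u),\qquad
 \mathfrak q(u)=C_\Lambda\sum_{q\in\Q_0}\int\sum_{\xi\in\Xi_\alpha}c_q|l_{\alpha,\xi}(u)|^2\dd\alpha .
\]

\emph{Step 3: the trace of $\mathfrak q$.} We claim that $(\tau/r)|\hat h(\xi)|\le C\int_{\Ba}w_q|U|$. If $b\tau\le2$, this follows at once from~\eqref{cases}. Otherwise, integrate by parts along $p$ in $\hat h(\xi)=\int\psi u\,e^{-(p+i\xi)\cdot x}$. This gives
\[
 |\hat h(\xi)|\le C|p|^{-1}\int_{\Ba}w_q\,(|\nabla u|+|u|/r),
\]
and the claim follows again from~\eqref{cases}. By the second inequality in~\eqref{pair},
\[
 c_q|l_{\alpha,\xi}(u)|^2\le Cr_\alpha^{-d}\,\|U\|_\sigma^2\int_{\Ba}\theta_q .
\]
Hence the trace of the form $\mathfrak q$, with respect to the Hilbert norm $\|U\|_\sigma$, is at most
\[
 C_\Lambda\sum_{q\in\Q_0}\int n_\alpha\Bigl(\int_{\Ba}\theta_q\Bigr)\dd\alpha\le C_\Lambda\T .
\]
So $\mathfrak q$ has at most $C_\Lambda\T$ eigenvalues larger than $1$. If $u$ is also orthogonal to the corresponding eigenvectors, then $(\Lambda^2-1)\|U\|_\sigma^2\le\|\Delta u\|_\sigma^2$.\qed

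\subsection{Proof of Proposition~\ref{P:tr}}
By \eqref{cover} and \eqref{far},
\begin{equation}\label{diag}
 \sum_{q\in\Q_0}\int n_\alpha\Bigl(\int\chi_\alpha^2\theta_q\Bigr)\dd\alpha\ge c\T .
\end{equation}
It remains to control cancellation among the at most $2^d$ nonzero terms of $f^\sharp_{\alpha,\eta}(x)$.

For $d=2$, keep only the cells whose ball meets no image of $\partial\Omega_L$. For these there is at most one term. If $x$ belongs to the ball of a discarded cell, then $n_\alpha=r_\alpha^{-2}\le C(1+\dist(x,\G\partial\Omega_L))^{-2}$. Since $\sum_q\theta_q\le1$, the discarded cells contribute at most $CL$ to~\eqref{diag}. This is negligible for large $L$, because $\T\ge c\delta L^{4/3}$.

For $d\ge3$ it suffices to prove that, for $k\le2^d$, $a_j\ge0$ and $z_j\in\R^{d-1}$,
\[
 \int_{\mathbb S^{d-2}}\Bigl|\sum_{j=1}^ka_je^{i\eta\cdot z_j}\Bigr|^2\dd\eta\ge c\sum_{j=1}^ka_j^2 .
\]
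Suppose that the left side tends to zero along a sequence with $\sum a_j^2=1$. We may assume that each $a_j$ converges, and that each difference $z_i-z_j$ either converges or tends to infinity. This splits the indices into clusters. The cross terms between different clusters tend to zero, because the Fourier transform of the measure on the sphere does. In the limit, some cluster gives a nonempty sum $\sum a_je^{i\eta\cdot z_j}$, with positive coefficients, which vanishes on the sphere.

Restrict this sum to $\eta=(\cos s,\sin s,0,\dots,0)$ and merge equal exponentials. The coefficients stay positive, and by analyticity the sum vanishes for all complex $s$. For generic $\re s$, a single term dominates as $\operatorname{Im}s\to\infty$. This is a contradiction.\qed

\subsection{Proof of Proposition~\ref{P:hs}}\label{A:hs}
\emph{Step 1: the kernel.} Let $J_\alpha(z)=\int_{S_\alpha}e^{i\eta\cdot z}\dd\eta$, and for $q\in\Q$ let
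\[
 k_q(x,y)=\int n_\alpha\,\chi_\alpha(x)\chi_\alpha(y)\,|J_\alpha(x-y)|\dd\alpha .
\]
This function is symmetric. On its support, $|x-y|\le C_1r_q(x)\le CL^{1/3}$ and $r_q(y)\le C_1r_q(x)$. The whole construction commutes with $\G$. So the modulus of the kernel of $\Gamma$ is at most
\[
 \sum_{\gamma\in\G}\sum_{q\in\Q}k_q(x,\gamma y)\sqrt{\theta_q(x)\theta_q(\gamma y)},
\]
and at most $2^d$ elements $\gamma$ contribute. Using $2k_qk_{q'}\le k_q^2+k_{q'}^2$, we get
\begin{equation}\label{hs}
 \tr\Gamma^2\le2^d\int_{\Omega_L}\!\int\sum_{q,q'\in\Q}k_q(x,y)^2\,\Theta\dd y\dd x,\qquad
 \Theta=\sqrt{\theta_q(x)\theta_q(y)\theta_{q'}(x)\theta_{q'}(y)} .
\end{equation}

Let $z'$ be the component of $z$ orthogonal to $p_\alpha$. The classical decay estimate for the Fourier transform of a sphere~\cite[Ch.~VIII]{Ste}, which is trivial for $d=2$, reads $|J_\alpha(z)|^2\le C(1+|p_\alpha||z'|)^{2-d}$. If $|p_\alpha|\le1$, then $\tau_\alpha$ and $r_\alpha$ are bounded. So in all cases
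\[
 n_\alpha|J_\alpha(z)|^2\le Cr_\alpha^{-d}\,(|z'|/r_\alpha)^{2-d}\qquad\text{for }|z|\le4r_\alpha .
\]
The function $|z'|^{2-d}$ belongs to $L^{d/(d-1)}_{\rm loc}(\R^d)$. By~\eqref{cover}, the Cauchy--Schwarz inequality in $\alpha$, and H\"older's inequality in $y$, every $f$ with $0\le f\le1$ satisfies
\begin{equation}\label{ui}
 \int k_q(x,y)^2f(y)\dd y\le Cn_q(x)\Bigl(r_q(x)^{-d}\int_{|y-x|\le C_1r_q(x)}f\Bigr)^{1/d}.
\end{equation}

\emph{Step 2: splitting.} Put $D=(\phi_q-\phi_{q'})(y)-(\phi_q-\phi_{q'})(x)$. Then
\[
 \theta_q(x)\theta_{q'}(y)=e^{2D}\,\theta_q(y)\theta_{q'}(x),
\]
because the unknown weight $\sigma$ and the numbers $c_q$ cancel. Thus $\Theta$ obeys the two bounds
\[
 \Theta\le e^{-|D|}\bigl(\theta_q(x)\theta_{q'}(y)+\theta_q(y)\theta_{q'}(x)\bigr),\qquad
 \Theta\le\theta_q(x)\theta_{q'}(x)+\theta_q(y)\theta_{q'}(y).
\]
Let $t\ge1$. Use the first bound if $|D|>t$ or if $|q-q'|\le t^6\max\{r_q(x),r_q(y)\}$. Use the second bound otherwise. On the support of $k_q$ this gives $\Theta\le\theta_q(x)H(x,y)+\theta_q(y)H(y,x)$, where
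\[
 H(x,y)=e^{-t}\theta_{q'}(y)+1_{\{|q-q'|\le C_1t^6r_q(x)\}}\,\theta_{q'}(y)+1_{\{|q-q'|>t^6r_q(x)\}}1_{\{|D|\le t\}}\,\theta_{q'}(x).
\]
For a nonnegative function invariant under $(x,y)\mapsto(\gamma x,\gamma y)$, the integral over $\Omega_L\times\R^d$ is unchanged when $x$ and $y$ are exchanged. So the two halves contribute equally to~\eqref{hs}.

\emph{Step 3: the three terms.} Fix $x$ and $q$, and write $r=r_q(x)$ and $n=n_q(x)$. We estimate $\sum_{q'}\int k_q^2H\dd y$ by~\eqref{ui}.

The first term of $H$ contributes at most $Cne^{-t}$, because $\sum_{q'}\theta_{q'}\le1$.

In the second term there are at most $C(t^6r)^d$ indices $q'$, and each has $\int\theta_{q'}=\delta$. The sum of these functions is at most $1$. So the contribution is at most $Cnt^6\delta^{1/d}$.

For the third term, fix $q'$ and put $e=(q'-q)/|q'-q|$. Let $|y-x|\le C_1r$. For $0\le s\le t^6r$ we have $\langle y-q-se\rangle\le Ct^6\langle x-q\rangle$, and so $D^2\phi(y-q-se)\ge ct^{-4}r^{-2}$ by~\eqref{scales}. Therefore
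\[
 e\cdot\nabla_yD=\int_0^{|q-q'|}D^2\phi(y-q-se)[e,e]\dd s\ge ct^2/r .
\]
Within the ball $|y-x|\le C_1r$, the set $\{|D|\le t\}$ thus has measure at most $Cr^d/t$. Apply~\eqref{ui} to its indicator function, and then use $\sum_{q'}\theta_{q'}(x)\le1$. The contribution is at most $Cnt^{-1/d}$.

Multiply by $\theta_q(x)$, sum over $q$, and integrate over $\Omega_L$. By~\eqref{T}, we obtain
\[
 \tr\Gamma^2\le C\bigl(t^{-1/d}+t^6\delta^{1/d}\bigr)\T .
\]
The choice $t=\delta^{-1/(7d)}$ completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{AOT} A. Azouani, E. Olson, E. S. Titi, Continuous data assimilation using general interpolant observables, J. Nonlinear Sci. 24 (2014).
\bibitem{BT} M. Badra, T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, ESAIM Control Optim. Calc. Var. 20 (2014).
\bibitem{BK} J. Bourgain, A. Klein, Bounds on the density of states for Schr\"odinger operators, Invent. Math. 194 (2013).
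\bibitem{DZZ} T. Duyckaerts, X. Zhang, E. Zuazua, On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials, Ann. Inst. H. Poincar\'e C 25 (2008).
\bibitem{HHLZ} F. Huang, J. Huang, Z. Liu, Y. Zhuo, Optimal numbers of actuators and outputs for semiglobal stabilization of the three-dimensional Navier--Stokes equations, arXiv:2612.44243.
\bibitem{IKKZ} A. Ilyin, V. Kalantarov, A. Kostianko, S. Zelik, Restoring the Navier--Stokes dynamics by determining functionals depending on pressure, arXiv:2402.09566.
\bibitem{JT} D. A. Jones, E. S. Titi, Upper bounds on the number of determining modes, nodes, and volume elements for the Navier--Stokes equations, Indiana Univ. Math. J. 42 (1993).
\bibitem{KKZ} V. Kalantarov, A. Kostianko, S. Zelik, Determining functionals and finite-dimensional reduction for dissipative PDEs revisited, arXiv:2111.04125.
\bibitem{KM} S. Kn\"ufer, M. A. M\"uller, Robust global exponential stability for moving horizon estimation, Proc. IEEE Conf. Decision and Control (2018).
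\bibitem{Kuk} I. Kukavica, On the number of determining nodes for the Ginzburg--Landau equation, Nonlinearity 5 (1992).
\bibitem{MT} A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control 3 (1993).
\bibitem{Mes} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, Math. USSR Sb. 72 (1992).
\bibitem{Rod} S. S. Rodrigues, Semiglobal oblique projection exponential dynamical observers for nonautonomous semilinear parabolic-like equations, arXiv:2011.05222.
\bibitem{RS} S. S. Rodrigues, D. A. Seifu, Dynamical observers for parabolic equations with spatial point measurements, arXiv:2212.01879.
\bibitem{RdF} J. L. Rubio de Francia, Weighted norm inequalities and vector valued inequalities, Lecture Notes in Math. 908, Springer, 1982.
\bibitem{Sav} O. Savin, Small perturbation solutions for elliptic equations, Comm. Partial Differential Equations 32 (2007).
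\bibitem{Sin} R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, Ann. Math. Statist. 35 (1964).
\bibitem{Ste} E. M. Stein, Harmonic Analysis, Princeton University Press, 1993.
\bibitem{SU} J. Sylvester, G. Uhlmann, A global uniqueness theorem for an inverse boundary value problem, Ann. of Math. 125 (1987).
\end{thebibliography}
\end{document}
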